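# Kernelized Normalizing Constant Estimation: Exact Constants for General Kernels and Tight Complexity for Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating $Z=\int e^{-\lambda f(x)}dx$ from $T$ queries with noise level $\sigma$, where $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS). Cai and Scarlett (2024) gave bounds for Matérn kernels that differ by polynomial factors, and left the squared exponential kernel open. We give a two-batch estimator that applies to every continuous kernel. When $f$ can be learned pointwise to accuracy $o(1/\lambda)$ and noise dominates the quadrature error, its relative error is asymptotically $\mathcal N(0,\lambda^2\sigma^2/T)$. This is minimax optimal, including the leading constant, whenever the RKHS approximates constant functions. For the squared exponential and rational quadratic kernels, we also determine the query complexity up to constant factors, jointly in the temperature, the noise level and the accuracy.

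## 1 Introduction

Normalizing constants (NCs) appear as model evidences in statistics and as partition functions in physics. When the energy $f$ is an expensive black box, the relevant cost of estimating $Z=\int_D e^{-\lambda f(x)}dx$ is the number of evaluations. Cai and Scarlett (2024) formulated this problem for $f$ in a Matérn RKHS. They observed that it resembles Bayesian quadrature (BQ) for small $\lambda$ and Bayesian optimization (BO) for large $\lambda$.

Their noiseless upper and lower bounds differ by a factor $\sqrt T$. With constant noise and growing $\lambda$, their upper bound is only the rate of uniform function approximation. Their lower bounds use compactly supported bumps, which an analytic RKHS does not contain.

In this paper, we strengthen their results in two directions. We pass from orders of magnitude to the exact leading constant, and from Matérn kernels to general ones.

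| Kernel and noise | Upper bound of Cai and Scarlett | This paper |
|---|---|---|
| Matérn, $\sigma=0$ | $O(\lambda T^{-\frac\nu d-\frac12})$ | $\Theta(\lambda T^{-\frac\nu d-1})$ |
| Matérn, $\sigma=\Theta(T^{-1/2})$ | $O^*(\lambda T^{-\frac{4\nu+d}{4\nu+2d}})$ | $(z^*+o(1))\lambda\sigma/\sqrt T$ |
| Matérn, $\sigma=\Theta(1)$ | $O^*(\lambda T^{-\frac{\nu}{2\nu+d}})$ | $(z^*+o(1))\lambda\sigma/\sqrt T$ |
| Any universal kernel, fixed $\sigma>0$ | none | $(z^*+o(1))\lambda\sigma/\sqrt T$ |
| SE and RQ, any $\sigma\ge0$ | none | tight query complexity (2) |

*Table 1: Relative error for growing $\lambda$, in the ranges given in Corollaries 1 and 2. Here $z^*$ is the two-sided normal quantile and $O^*$ hides logarithms.*

Our findings are as follows.

- **General kernels.** For fixed noise, two batches give the error $(z^*+o(1))\lambda\sigma/\sqrt T$ whenever $\lambda=o(\sqrt{T/\gamma_T})$, where $\gamma_T$ is the maximum information gain. This is the error one would incur if $f$ were an unknown constant. For universal kernels, no adaptive algorithm does better.
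- **Matérn kernels.** The same estimator attains the exact constant for all polynomial scalings with dominant noise and subcritical $\lambda$. As a by-product, it removes the polynomial gaps above.
- **Analytic kernels.** For the squared exponential (SE) and rational quadratic (RQ) kernels, we prove matching bounds with no upper limit on $\lambda$. For example, with the SE kernel and constant noise, constant relative accuracy requires $\Theta\big(\lambda^2(\log\lambda)^d/(\log\log\lambda)^{d+2}\big)$ queries as $\lambda\to\infty$.

## 2 Related Work

**Normalizing constants.** The closest work is Cai and Scarlett (2024). We keep their plan of exploring first and then sampling from a surrogate Gibbs density, but use a different estimator. Holzmüller and Bach (2025) study noiseless log-partition estimation over $C^m$ balls, and distinguish a quadrature regime from an optimization regime. Block and Shetty (2026) characterize the sample complexity when a proposal distribution is given. None of these works gives exact constants or treats analytic RKHS balls.

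**Estimation of functionals.** Our estimator combines the lognormal variance correction with a one-step correction, a classical device in semiparametric statistics (Schick 1986). Higher-order debiasing for non-adaptive data is studied by Koltchinskii and Zhilova (2021) and by Chang and Kuchibhotla (2026). Baharav et al. (2022) estimate smooth functions of finitely many arm means by sampling in proportion to the gradient. In our problem, that gradient is the Gibbs density.

**Kernel bandits and quadrature.** Lower bounds for kernel bandits include Scarlett, Bogunovic and Cevher (2017) and the general-kernel result of Ma and Scarlett (2026). Cai, Lam and Scarlett (2023) treat noisy BQ, and we adapt their posterior-variance method in Appendix A.4. Fooling a quadrature rule with the square of a polynomial is classical. For deterministic lower bounds with Gaussian kernels, see Kuo, Sloan and Woźniakowski (2017).

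**Other tools.** Lemma 5 uses the exchange argument from optimal design (Fedorov 1972). Lemma 6 is the leave-one-out argument of Mourtada and Rosasco (2022), with our first batch acting as the regularizer. Appendix B.4 uses median elimination (Even-Dar, Mannor and Mansour 2006) and the weighting of Horvitz and Thompson (1952).

## 3 Problem Setup

Let $k$ be a nonzero continuous positive semidefinite kernel on $D=[0,1]^d$ with $k(x,x)\le1$. Let $\mathcal H$ be its RKHS, and write $\phi_x=k(x,\cdot)$. The unknown function satisfies $\|f\|_{\mathcal H}\le B$. A query at $x_t$ returns $y_t=f(x_t)+\sigma z_t$, where the $z_t$ are independent standard normals and $\sigma\ge0$. Algorithms know $(k,B,\lambda,\sigma)$, are Borel measurable, and may be adaptive and randomized. The goal is
$$\mathbb P\big(|\hat Z/Z-1|\le\epsilon\big)\ge1-\delta\quad\text{for every such }f.\tag{1}$$

For fixed $\delta\in(0,1)$, let $\epsilon_T^*$ be the infimum of the $\epsilon$ achievable with $T$ queries. Define $z^*$ by $\mathbb P(|\mathcal N(0,1)|\le z^*)=1-\delta$. Conversely, let $T^*$ be the least budget achieving a given $\epsilon$ with $\delta=1/4$. By taking medians, any other fixed $\delta<1/2$ changes $T^*$ by at most a constant factor.

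**General kernels.** Define the widths and the pointwise learning rate by
$$w_m=\inf_{\dim E\le m}\ \sup_{x\in D}\operatorname{dist}_{\mathcal H}(\phi_x,E),\qquad \Delta_q=\min_{0\le m\le q}\Big(Bw_m+\sigma\sqrt{m/q}\Big),$$
where $E$ ranges over subspaces of $\mathcal H$. Compactness gives $w_m\to0$. For the Matérn-$\nu$ kernel, the power function bound gives $w_m=O(m^{-\nu/d})$ (Wendland 2005, Ch. 11).

We say that $k$ *approximates constants* if the function $1$ is a uniform limit of elements of $\mathcal H$. This holds for every universal kernel, including the Matérn, SE and RQ kernels.

**Analytic kernels.** These are
$$k_{\rm SE}(x,x')=e^{-\|x-x'\|^2/(2l^2)},\qquad k_{\rm RQ}(x,x')=\Big(1+\frac{\|x-x'\|^2}{2\alpha l^2}\Big)^{-\alpha}.$$
Put $Q=\lambda B/\epsilon$. Let $m_Q=\log Q/\log\log Q$ for SE and $m_Q=\log Q$ for RQ. With $M=m_Q^d$ and $\Lambda=\log(e+M\epsilon^2)$, define
$$\mathcal T=M+\frac{\lambda^2\sigma^2}{\epsilon^2}+\lambda^2\sigma^2M\,\frac{\min\{\log(1/\epsilon),\Lambda\}}{\Lambda^2}.\tag{2}$$

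## 4 Lower Bounds

Both results in this section hold for fully adaptive algorithms. The proofs are in Appendix A.

**Theorem 1 (Exact Lower Bound).** *Fix a kernel that approximates constants. Let $T\to\infty$ with $\sigma>0$, $\sigma/(B\sqrt T)\to0$ and $\lambda\sigma/\sqrt T\to0$. Then*
$$\epsilon_T^*\ge(z^*-o(1))\,\lambda\sigma/\sqrt T.$$

**Theorem 2 (Lower Bound for Analytic Kernels).** *For the SE and RQ kernels there are $c,Q_0>0$, depending only on the kernel and $d$, such that $T^*\ge c\,\mathcal T$ for all $\sigma\ge0$, $\epsilon\in(0,\frac12]$ and $\lambda B\ge Q_0\epsilon$.*

Some condition of the form $\lambda B\ge Q_0\epsilon$ is necessary, since $\hat Z=1$ satisfies (1) when $\lambda B\le\epsilon/2$. The three terms of (2) have separate origins.

- The term $M$ counts the degrees of freedom of $f$ at accuracy $\epsilon/\lambda$. It is present even without noise.
- The term $\lambda^2\sigma^2/\epsilon^2$ is the cost of averaging noise, as in BQ.
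- The last term is a search cost, as in BO. It comes from finding which of $M$ narrow wells carry most of the mass.

## 5 Upper Bounds

For data $\mathbf y$ with kernel matrix $\mathbf K$ and kernel vector $\mathbf k(x)$, the Gaussian process posterior mean is $\mathbf k(x)^\top(\mathbf K+\xi\mathbf I)^{-1}\mathbf y$.

> **Algorithm 1: Two-batch debiased estimator**
>
> **Input:** integers $L\ge4$ and $T\ge L^2$. Set $q=\lfloor T/L^2\rfloor$, $n=Lq$, $N=T-3n$ and $\xi=\sigma^2/B^2+Lw_q^2$.
>
> 1. *First batch.* Choose $n$ points, with repetitions allowed, maximizing $\det(\mathbf K+\xi\mathbf I)$. Query each twice.
> 2. Form the posterior mean $\mu_0$ from the first copies. Let $p$ be the density proportional to $e^{-\lambda\mu_0}$.
> 3. *Second batch.* Query $n+N$ independent points drawn from $p$.
> 4. Form the posterior mean $\mu$ from the second copies and the first $n$ new points. For this design, set
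> $$v(x)=\lambda^2\sigma^2\|(\mathbf K+\xi\mathbf I)^{-1}\mathbf k(x)\|^2,\qquad F=e^{-\lambda\mu-v/2}.$$
> 5. Summing over the last $N$ points, output
> $$\hat Z=\int_DF+\frac1N\sum_t\frac{F(x_t)}{p(x_t)}\big(\lambda\mu(x_t)-\lambda y_t+v(x_t)\big).$$

If $\xi=0$, then $\sigma=0$ and $\dim\mathcal H\le q$. In that case we recover $f$ exactly from $q$ queries instead.

The estimator of Cai and Scarlett exponentiates individual observations, which puts a factor $e^{\lambda^2\sigma^2}$ in its variance. Algorithm 1 exponentiates only regression estimates. The two occurrences of $v$ cancel the effect of the regression noise on the mean of $\hat Z$ exactly.

**Theorem 3 (Upper Bound for Every Kernel).** *Let $U=\lambda\Delta_q$. For every kernel and every $\|f\|_{\mathcal H}\le B$, there is a standard normal variable $G$ such that Algorithm 1 satisfies*
$$\mathbb E\left|\frac{\hat Z}Z-1-\frac{\lambda\sigma}{\sqrt T}G\right|\le Ce^{CU^2}\left[\Big(\sqrt L\,U+\frac1{\sqrt L}\Big)\frac{\lambda\sigma}{\sqrt T}+\frac{\lambda Bw_q}{q}\right],\tag{3}$$
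*where $C$ is an absolute constant.*

Let $\gamma_T=\max\frac12\log\det(\mathbf I+\mathbf K)$, where the maximum is over designs of size $T$.

**Corollary 1 (Exact Constant).** *Fix $k$, $B$ and $\sigma>0$, and suppose that $\lambda\Delta_T\to0$. This holds in particular if $\lambda=o(\sqrt{T/\gamma_T})$. With $L\to\infty$ slowly enough,*
$$\frac{\sqrt T}{\lambda\sigma}\Big(\frac{\hat Z}Z-1\Big)\Rightarrow\mathcal N(0,1)$$
*uniformly over $\|f\|_{\mathcal H}\le B$. If $k$ approximates constants, then $\epsilon_T^*=(z^*+o(1))\lambda\sigma/\sqrt T$.*

**Corollary 2 (Matérn Kernels).** *Fix $B$ and a Matérn-$\nu$ kernel. Let $\sigma=\Theta(T^a)$ with $a<\frac12$, where $a=-\infty$ means $\sigma=0$. Put*
$$c^*=\min\Big\{\frac\nu d,\ \frac{(1-2a)\nu}{2\nu+d}\Big\}.$$

1. *If $\lambda=o(T^{c^*})$ and $a>-\frac\nu d-\frac12$, then $\epsilon_T^*=(z^*+o(1))\lambda\sigma/\sqrt T$, and Algorithm 1 attains this.*
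2. *If $\lambda=O(T^{c^*})$, then Algorithm 1 with $L=4$ achieves $\epsilon=O(\lambda T^{-\nu/d-1}+\lambda\sigma T^{-1/2})$.*
3. *If $\lambda\ge T^{c'}$ for a fixed $c'>c^*$, then for large $T$ no algorithm achieves $\epsilon=\frac12$ with $\delta=\frac14$.*

Part 2 covers every scaling in the upper bounds of Cai and Scarlett. It matches their Theorems 1 and 2, which show that an error of this order occurs with constant probability. Part 3 shows that the exponent $c^*$ cannot be increased.

For analytic kernels, we can treat all temperatures.

**Theorem 4 (Upper Bound for Analytic Kernels).** *Under the conditions of Theorem 2, $T^*\le C\mathcal T$, where $C$ depends only on the kernel and $d$. Hence $T^*=\Theta(\mathcal T)$.*

Algorithm 1 attains this bound when $\epsilon$ is polynomially small in $M$. For larger $\epsilon$ we use an elimination algorithm. The proofs of this section's results are in Appendix B, except that part 3 of Corollary 2 is proved in Appendix A.5.

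## 6 Conclusion

In the noise-dominated regime, once $f$ can be learned pointwise to accuracy $o(1/\lambda)$, estimating $Z$ is asymptotically as easy as estimating one Gaussian mean. For the SE and RQ kernels, (2) also gives the cost outside this regime. Our results count queries rather than computation, and they use Gaussian noise of known variance. We do not identify the leading constant in the noiseless setting or at the critical temperature.

## References

- Baharav, T.; Cheng, G.; Pilanci, M.; Tse, D. 2022. Approximate function evaluation via multi-armed bandits. *AISTATS*.
- Block, A.; Shetty, A. 2026. Partition function estimation under bounded $f$-divergence. *COLT*.
- Bull, A. 2011. Convergence rates of efficient global optimization algorithms. *JMLR*.
- Cai, X.; Lam, C. T.; Scarlett, J. 2023. On average-case error bounds for kernel-based Bayesian quadrature. *TMLR*.
- Cai, X.; Scarlett, J. 2024. Kernelized normalizing constant estimation: Bridging Bayesian quadrature and Bayesian optimization. *AAAI*.
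- Chang, W.; Kuchibhotla, A. K. 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Cheney, E. W. 1966. *Introduction to Approximation Theory*.
- DeVore, R.; Lorentz, G. 1993. *Constructive Approximation*.
- Even-Dar, E.; Mannor, S.; Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Fedorov, V. 1972. *Theory of Optimal Experiments*.
- Holzmüller, D.; Bach, F. 2025. Convergence rates for non-log-concave sampling and log-partition estimation. *JMLR*.
- Horvitz, D.; Thompson, D. 1952. A generalization of sampling without replacement from a finite universe. *JASA*.
- Koltchinskii, V.; Zhilova, M. 2021. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Kuo, F.; Sloan, I.; Woźniakowski, H. 2017. Multivariate integration for analytic functions with Gaussian kernels. *Math. Comp.*
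- Ma, C.; Scarlett, J. 2026. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Mourtada, J.; Rosasco, L. 2022. An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Schick, A. 1986. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*
- Wendland, H. 2005. *Scattered Data Approximation*.

# Appendix

We write $g=-\lambda f$, $R=\lambda B$, $\tau=\lambda\sigma$ and $Z(g)=\int_De^g$. Thus $\|g\|_{\mathcal H}\le R$. After changing the sign of the noise, a query returns $g(x_t)+\tau z_t$. The positive constants $c,C$ may change from line to line. They depend only on the kernel and $d$, and in Appendices B.1 and B.2 they are absolute.

## A Proofs of Lower Bounds

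### A.1 Function Class Construction

This subsection concerns the SE and RQ kernels. Let $\mathcal P_m$ be the polynomials of degree at most $m$ in each variable. We use the following classical facts, applied coordinatewise (Cheney 1966; DeVore and Lorentz 1993). Sup norms are over $D$.

- **Markov.** For $P\in\mathcal P_m$, $\|\partial_jP\|_\infty\le2m^2\|P\|_\infty$. Consequently $\|P\|_\infty\le Cm^{2d}\|P\|_{L^1(D)}$.
- **Growth.** For $P\in\mathcal P_m$ and $z\in\mathbb C^d$, $|P(z)|\le\|P\|_\infty\prod_j(C(1+|z_j|))^m$.
- **Bernstein.** Suppose a function is analytic and bounded by $K$ on the product of Bernstein ellipses of parameter $\varrho\ge\varrho_0>1$. Then it lies within $C(d,\varrho_0)K\varrho^{-m}$ of $\mathcal P_m$.
- **Hermite–Fejér.** Let $(x_i)$ be the tensor grid of zeros of the degree-$m$ Chebyshev polynomial on $[0,1]$. There are $H_i\in\mathcal P_{2m}$ with $H_i\ge0$ on $D$, $\sum_iH_i=1$ and $H_i(x_j)=\mathbf 1\{i=j\}$.

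Let $\varphi(m)=m\log m$ for SE and $\varphi(m)=m$ for RQ. For each fixed $s>0$,
$$\varphi(sm_Q)/\log Q\to s\quad\text{as }Q\to\infty.\tag{4}$$

**Lemma 1.** *Let $m\ge2$.*

*(a) Every $g\in\mathcal H$ is within $Ce^{-c\varphi(m)}\|g\|_{\mathcal H}$ of $\mathcal P_m$ in sup norm.*

*(b) There is a $Cm$-Lipschitz function $\omega_m:D\to[c,1]$ such that $\|\omega_mP\|_{\mathcal H}\le e^{C\varphi(m)}\|P\|_\infty$ for all $P\in\mathcal P_m$.*

*Proof.* Both kernels equal $\mathbb Ee^{-t\|x-x'\|^2}$, with $t$ constant for SE and Gamma distributed for RQ. The spectral density is $S(w)=\mathbb E(4\pi t)^{-d/2}e^{-\|w\|^2/(4t)}$.

(a) Write $g(x)=\int e^{iw\cdot x}a(w)S(w)dw$ with $\int|a|^2S=\|g\|_{\mathcal H}^2$. By Cauchy–Schwarz, $g$ extends analytically with
$$|g(x+iy)|^2\le\|g\|_{\mathcal H}^2\,\mathbb Ee^{4t\|y\|^2}.$$
For RQ, this is bounded for small $y$, and we apply Bernstein's bound with a fixed $\varrho>1$. For SE, taking $\varrho=\sqrt m$ gives the error $Ce^{Cm}m^{-m/2}\|g\|_{\mathcal H}$.

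(b) For SE, take $\omega_m(x)=e^{-\|x\|^2/(2l^2)}$. Expanding $k(x,x')=\omega_m(x)\omega_m(x')e^{x\cdot x'/l^2}$ shows that $\|\omega_mx^\beta\|_{\mathcal H}\le l^{|\beta|}\sqrt{\beta!}$ for each multi-index $\beta$. By Markov's inequality for polynomials, the coefficients of $P$ are at most $(2m^2)^{dm}\|P\|_\infty$ in absolute value. Summing over $\beta$ gives the claim.

For RQ, restricting to $t\in[1+\|w\|,2+\|w\|]$ gives $S(w)\ge ce^{-2s\|w\|_1}$ for a constant $s$. Let $\eta$ be the convolution of $\mathbf 1_{[-1,1]}$ with the $\mathcal N(0,1/m)$ density, and put $\omega_m(x)=\prod_j\eta(x_j)$. The range and Lipschitz bounds are immediate. The function $\eta$ is entire, and
$$|\eta(x+iy)|\le e^{my^2/2-m(|x|-1)_+^2/2}.$$
With the growth bound, this shows that $\omega_mP$ has $L^2$ norm at most $e^{Cm}\|P\|_\infty$ on $\mathbb R^d+iy$, for each $y\in\{\pm s\}^d$. Plancherel's identity on these $2^d$ planes gives
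$$\|\omega_mP\|_{\mathcal H}^2\le C\int\frac{|\widehat{\omega_mP}|^2}S\le C\int|\widehat{\omega_mP}|^2e^{2s\|w\|_1}\le e^{Cm}\|P\|_\infty^2.\qquad\square$$

The next lemma replaces disjoint bumps by narrow polynomial wells whose masses can be set separately.

**Lemma 2.** *Suppose that $Q$ is large and $R\ge\sqrt Q$. There are $J=\Theta(M)$ and $g_\star,\psi_1,\dots,\psi_J\in\mathcal H$, with $\psi_i\ge0$ and $\sum_i\psi_i\le C$, such that the following holds. Whenever $\|\theta\|_\infty\le5\log J$, the function $g_\theta=g_\star+\sum_i\theta_i\psi_i$ satisfies*
$$\|g_\theta\|_{\mathcal H}\le R,\qquad\Big|\log Z(g_\theta)-\log\sum_ie^{\theta_i}\Big|\le\frac1J.$$

*Proof.* Take $m=\lfloor sm_Q\rfloor$ for a small constant $s$, and let $J=m^d$ and $\omega=\omega_{2m}$. Let $\mathsf T$ be the degree-$m$ Chebyshev polynomial on $[0,1]$. Define
$$\psi_i=\frac{\omega H_i}{\omega(x_i)},\qquad g^\circ(x)=-J^{12}\omega(x)\sum_{j=1}^d\mathsf T(x^{(j)})^2,$$
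where $x^{(j)}$ is the $j$-th coordinate of $x$. Let $D_i$ be the cube of half-side $J^{-5}$ centered at $x_i$. The zeros are at least $c/m^2$ from each other and from the endpoints, so these cubes are disjoint and lie in $D$.

The cosine formula for $\mathsf T$ shows that $|\mathsf T|$ is at least the distance to its nearest zero. Hence $g^\circ\le-cJ^2$ outside $\bigcup_iD_i$. Within distance $J^{-8}$ of $x_i$, the bound $|\mathsf T'|\le2m^2$ gives $g^\circ\ge-4d$. Thus $W_i=\int_{D_i}e^{g^\circ}$ lies in $[cJ^{-8d},1]$.

Set $g_\star=g^\circ-\sum_i(\log W_i)\psi_i$. Then $g_\theta-g^\circ=\omega P$ with $P\in\mathcal P_{2m}$ and $\|P\|_\infty\le C\log J$. This function is $Cm^2\log J$-Lipschitz, so on $D_i$ it equals $\theta_i-\log W_i+O(J^{-2})$. Therefore
$$Z(g_\theta)=(1+O(J^{-2}))\sum_ie^{\theta_i}+O(J^Ce^{-cJ^2}).$$
Since $\sum_ie^{\theta_i}\ge J^{-4}$, the second claim follows. Finally, (4) gives $\|g_\theta\|_{\mathcal H}\le CJ^{12}e^{C\varphi(2m)}\le\sqrt Q$ when $s$ is small and $Q$ is large. $\square$

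### A.2 Exact Lower Bound (Proof of Theorem 1)

Fix $\eta\in(0,1)$ and $h\in\mathcal H$ with $1-\eta\le h\le1$. Consider $g=\theta h$ for $|\theta|\le A:=R/\|h\|_{\mathcal H}$. Put $s=\tau/\sqrt T$, so that $s\to0$ and $A/s\to\infty$.

Given $X_t\sim\mathcal N(\theta,\tau^2)$, a query at $x$ can be simulated by adding independent $\mathcal N(0,\tau^2(1-h(x)^2))$ noise to $h(x)X_t$. By sufficiency, we may therefore regard $\hat Z$ as a randomized function of $\bar X\sim\mathcal N(\theta,s^2)$.

Suppose that (1) holds with $\epsilon\le z^*s$. Since $\frac d{d\theta}\log Z(\theta h)\ge1-\eta$, the values of $\theta$ for which a given output is accurate lie in an interval of length $2\varrho$, where
$$\varrho=\frac1{2(1-\eta)}\log\frac{1+\epsilon}{1-\epsilon}=\frac{(1+o(1))\epsilon}{1-\eta}.$$
A normal density of variance $s^2$ integrates to at most $\mathbb P(|G|\le\varrho/s)$ over such an interval, where $G$ is standard normal. Draw $\theta$ uniformly from $[-A,A]$, and split according to whether $|\bar X|\le A+\sqrt{As}$. This gives
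$$1-\delta\le\big(1+\sqrt{s/A}\big)\,\mathbb P(|G|\le\varrho/s)+\mathbb P\big(|G|>\sqrt{A/s}\big).$$
Thus $\varrho/s\ge z^*-o(1)$. Letting $\eta\downarrow0$ completes the proof. $\square$

### A.3 Noiseless Lower Bound (Proof of Theorem 2, First Term)

We prove $T^*\ge cM$. It suffices to treat exact queries, because an algorithm can add noise itself. On a finite-dimensional affine family, exact queries are linear measurements of the parameter.

**Lemma 3.** *Consider a deterministic algorithm making a fixed number of adaptive linear measurements of $\vartheta\in\mathbb R^J$. Let $a(\vartheta)$ be a Borel function of the transcript that lies in the kernel of every measurement made. Then $\vartheta\mapsto\vartheta+a(\vartheta)$ preserves both the transcript and Lebesgue measure.*

*Proof.* The transcript is preserved by induction on the queries.

Discard redundant measurements, orthonormalize the others, and complete them to an orthonormal basis after the algorithm stops. This gives coordinates $y_j=\langle u_j,\vartheta\rangle$, where $u_j$ is a Borel function of $y_1,\dots,y_{j-1}$. The map $\vartheta\mapsto y$ is a norm-preserving bijection. By successive conditioning, it preserves the standard Gaussian law. The Gaussian density is a positive function of the norm, so the map also preserves Lebesgue measure.

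The event that exactly $t$ independent measurements are made depends only on $y_1,\dots,y_t$. On that event, adding $a(\vartheta)$ translates $(y_{t+1},\dots,y_J)$ by a function of $(y_1,\dots,y_t)$. Fubini's theorem finishes the proof. $\square$

**The case $R<\sqrt Q$.** Here $\epsilon\sqrt Q\le\min\{R,1\}$. Let $m=\lfloor sm_Q\rfloor$, $\omega=\omega_{2m}$ and $J=(2m+1)^d$. Consider the $J$-dimensional ball
$$\mathcal B=\{g\in\omega\mathcal P_{2m}:\|g\|_{L^1}\le300J\epsilon\}.$$
For small $s$ and large $Q$, Lemma 1 and (4) show that every $g\in\mathcal B$ satisfies
$$\|g\|_\infty\le\|g\|_{\mathcal H}\le Cm^{3d}e^{C\varphi(2m)}\epsilon\le\min\{R,1\}.$$

Fix the random seed of an algorithm using fewer than $(m+1)^d$ queries. For each transcript, Gaussian elimination gives a nonzero $P\in\mathcal P_m$ vanishing at all queried points. Normalize it so that $\int\omega P^2=30\epsilon$. If $g\in(1-\frac1{10J})\mathcal B$, then $g+\omega P^2\in\mathcal B$, and
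$$\frac{Z(g+\omega P^2)}{Z(g)}\ge1+30e^{-2}\epsilon>1+4\epsilon\ge\frac{1+\epsilon}{1-\epsilon}.$$
The two functions have the same transcript, so the algorithm fails on at least one of them. The smaller ball has at least $0.9$ of the volume of $\mathcal B$. By Lemma 3, the algorithm fails on at least $0.45$ of the volume of $\mathcal B$. Averaging over the seed contradicts $\delta=1/4$.

**The case $R\ge\sqrt Q$.** We hide one large coordinate in a bounded random background. Let $\rho(\vartheta)\propto\prod_{j\le J}(1-\vartheta_j^2)_+^4$ be a probability density. Under $\rho$, the variable $r_j=1/(1-|\vartheta_j|)$ has a finite fourth moment $C_0$. Call $\vartheta\in(-1,1)^J$ *typical* if $\sum_jr_j^4\le2C_0J$. This event has probability at least $1/2$.

**Lemma 4.** *There are absolute constants $c_0,c_1\in(0,1)$ such that, for every typical $\vartheta$ and every orthogonal projection $\Pi$ of rank at most $c_0J$,*
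$$\frac1J\sum_i\rho(\vartheta-4\Pi e_i)\ge c_1\rho(\vartheta).$$

*Proof.* Put $a_i=4\Pi e_i$, $\alpha_i=\sum_ja_{ij}^2r_j^2$ and $s=\nabla\log\rho(\vartheta)$. We have $|s_j|\le4r_j$ and $\sum_j\Pi_{jj}^2\le c_0J$. Hence
$$\sum_i\alpha_i=16\sum_j\Pi_{jj}r_j^2\le16J\sqrt{2C_0c_0},\qquad\sum_i\langle s,a_i\rangle^2\le16\|s\|^2\le512C_0J.$$
For small $c_0$, at least half of the indices therefore satisfy both $\alpha_i\le1/4$ and $|\langle s,a_i\rangle|\le C$. For these indices, the inequality $\log(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$ gives
$$\log\frac{\rho(\vartheta-a_i)}{\rho(\vartheta)}=4\sum_j\log\Big[\Big(1+\frac{a_{ij}}{1-\vartheta_j}\Big)\Big(1-\frac{a_{ij}}{1+\vartheta_j}\Big)\Big]\ge-\langle s,a_i\rangle-8\alpha_i\ge-C-2.\qquad\square$$

Use Lemma 2 with $\theta=\vartheta\log J$. Under $\rho$ we have $\sum_je^{\theta_j}\le J^2$. Under the shifted density $\rho(\cdot-4e_i)$ we have $\sum_je^{\theta_j}\ge J^3$. An NC algorithm repeated a constant number of times thus gives a test between these cases, with $O(T^*)$ queries and error probability at most $c_1/4$.

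Suppose the test uses at most $c_0J$ queries, and fix its seed. Let $\mathcal A\subset\mathbb R^J$ be the set on which it answers "unshifted". Let $\Pi_\vartheta$ project onto the span of its measurement vectors. Lemma 3 with $a=4(I-\Pi_\vartheta)e_i$, followed by Lemma 4, gives
$$\frac1J\sum_i\int_{\mathcal A}\rho(\vartheta-4e_i)\,d\vartheta=\int_{\mathcal A}\frac1J\sum_i\rho(\vartheta-4\Pi_\vartheta e_i)\,d\vartheta\ge c_1\Big(\int_{\mathcal A}\rho-\frac12\Big).$$
Averaging over the seed yields $c_1/4\ge c_1(1/2-c_1/4)$, which is false. Hence $T^*\ge cJ$, as required.

### A.4 Noisy Lower Bounds (Proof of Theorem 2, Remaining Terms)

Assume $\tau>0$, and consider a successful algorithm with $T$ queries. If no output is accurate for both of two functions, Pinsker's inequality shows that their data laws have KL divergence at least $1/2$.

Apply this to $g=0$ and $g=3\epsilon\,\omega_2/\min\omega_2$. The latter has norm at most $C\epsilon\le R$, and its NC is at least $e^{3\epsilon}>\frac{1+\epsilon}{1-\epsilon}$. The divergence is at most $CT\epsilon^2/\tau^2$, so $T\ge c\tau^2/\epsilon^2$.

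This also covers the third term of (2) whenever $M\epsilon^2=O(1)$. In particular it covers $R<\sqrt Q$, where $\epsilon^2<1/Q$. We may therefore use Lemma 2 and assume that $\Lambda'=\log(J\epsilon^2)\ge j_0$, for a large constant $j_0$ chosen below. Then $\Lambda'=\Theta(\Lambda)$.

**Reduction to independent arms.** Let $S=\sup_x\sum_i\psi_i(x)$. At a query $x$, reveal independent normal observations $Y_i$ with mean $\theta_i$ and precision (inverse variance) $S\psi_i(x)/\tau^2$, omitting indices with $\psi_i(x)=0$. The variable $g_\star(x)+\sum_i\psi_i(x)Y_i$ has mean $g_\theta(x)$ and variance at most $\tau^2$. Adding noise to it simulates the original query.

It therefore suffices to prove the bound in this more informative experiment. If $b_i$ is the total precision spent on arm $i$, then $\sum_ib_i\le b:=S^2T/\tau^2$.

**One heavy well.** Under $\theta=0$, some $i$ has $\mathbb Eb_i\le b/J$. The algorithm must distinguish $\theta=0$ from $\theta=2(\log J)e_i$. The divergence is at most $2b\log^2J/J$, so $b\ge J/(4\log^2J)$. This gives the third term of (2) when $\log(1/\epsilon)<j_0$.

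**Many heavy wells.** Now suppose that $j=\min\{\Lambda',\log(1/\epsilon)\}\ge j_0$. Define
$$K=\epsilon^{-2}e^{-j}\ge1/\epsilon,\qquad h=\log(J/K)=\Lambda'+j\le\min\{2\Lambda',\log J\}.$$
Suppose for a contradiction that $b\le Jj/(100h^2)$. Take $\theta_i=hS_i$, where the $S_i$ are independent Bernoulli variables with odds $e^{-h}$.

The likelihood factorizes over the arms, even under adaptive sampling. Given the data, the $S_i$ are therefore independent with odds $e^{-h+\ell_i}$, where $\ell_i$ is the log-likelihood ratio of arm $i$. Write $\mathbb E_i$ for expectation given $S_i=0$. Then
$$\mathbb E_ie^{\ell_i}=1,\qquad\mathbb E_i\ell_i=-\tfrac12h^2\,\mathbb E_ib_i\ge-h^2\,\mathbb Eb_i.$$
It follows that $\mathbb P(\ell_i>h\mid S_i=0)\le e^{-h}$ and $\mathbb E_i(-\ell_i)_+\le1+h^2\mathbb Eb_i$. The expected fraction of indices with $\ell_i\notin[-j/2,h]$ is thus at most
$$2e^{-h}+\frac2j\Big(1+\frac{h^2b}J\Big)\le\frac1{20},$$
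provided $j_0$ is large. So with probability at least $0.9$, at least half of the indices have $\ell_i\in[-j/2,h]$. Each of these has posterior variance at least $e^{-h-j/2}/4$. On this event, $X=\sum_iS_i$ has posterior variance $V\ge Ke^{-j/2}/8$.

The characteristic function of a sum of independent Bernoulli variables has modulus at most $e^{-2V\sin^2(t/2)}$. By Fourier inversion, every posterior point mass of $X$ is at most $C/\sqrt V$.

Next, $X\le10K$ with probability at least $0.9$. In that case $\sum_ie^{\theta_i}=J+(e^h-1)X\le11J$. By Lemma 2 and $1/J\le\epsilon$, an accurate $\hat Z$ then confines $X$ to a data-dependent interval of length $C\epsilon K$. Since $\epsilon K\ge1$, this interval contains at most $C\epsilon K$ integers. The success probability is therefore at most
$$0.2+\frac{C\epsilon K}{\sqrt{Ke^{-j/2}}}=0.2+Ce^{-j/4}<\frac34$$
for large $j_0$, a contradiction. Hence $T\ge c\tau^2Jj/\Lambda'^2$, which completes the proof of Theorem 2. $\square$

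### A.5 Supercritical Matérn Temperatures (Proof of Corollary 2, Part 3)

Choose $c''\in(c^*,c')$, and divide $D$ into $J=\Theta(T^{c''d/\nu})$ equal cubes. Let $g$ be a standard smooth nonnegative bump of height $\log^2T$, scaled to one cube. Its norm is $O(J^{\nu/d}\log^2T)=o(R)$ (Bull 2011; Cai and Scarlett 2024, App. A.1). Its NC tends to infinity, whereas $Z(0)=1$.

Under the zero function, some cube receives at most $T/J$ queries in expectation. Place the bump there. The total variation distance between the two data laws is at most $T/J$. If $\tau>0$, their KL divergence is also at most $T\log^4T/(2J\tau^2)$. The first bound tends to zero if $c^*=\nu/d$, and the second does otherwise. The two functions thus cannot be distinguished with probability $3/4$. $\square$

## B Proofs of Upper Bounds

### B.1 Bounds for the Two Regression Estimates

For a design $(x_i)$, write $V=\sum_i\phi_{x_i}\otimes\phi_{x_i}$. Let $A_0$ and $A$ be the operators $\xi I+V$ for the designs of $\mu_0$ and $\mu$ respectively, so that $A\succeq A_0$. Define
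$$\kappa=\sup_x\langle\phi_x,A_0^{-1}\phi_x\rangle,\qquad u=R\sqrt{\xi\kappa}.$$

**Lemma 5.** *We have $\kappa\le4/L\le1$ and $\tau^2\kappa\le u^2\le6U^2$.*

*Proof.* Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $V$ for the first design, and let $\ell_i=\langle\phi_{x_i},A_0^{-1}\phi_{x_i}\rangle$. The variational characterization of eigenvalues gives $\sum_{j>m}e_j\le nw_m^2$. Hence, for every $m$,
$$\sum_i\ell_i=\sum_j\frac{e_j}{e_j+\xi}\le m+\frac{nw_m^2}\xi.$$
Choose $i$ minimizing $\ell_i$. Taking $m=q$ shows that $\ell_i\le2/L\le1/2$.

Let $A'=A_0-\phi_{x_i}\otimes\phi_{x_i}$. If $x_i$ is replaced by $x$, the determinant is proportional to $1+\langle\phi_x,A'^{-1}\phi_x\rangle$. Optimality of the design and the Sherman–Morrison formula give
$$\kappa\le\langle\phi_{x_i},A'^{-1}\phi_{x_i}\rangle=\frac{\ell_i}{1-\ell_i}\le2\ell_i\le2\Big(\frac mn+\frac{w_m^2}\xi\Big).\tag{5}$$
Thus $\kappa\le4/L$. Since $\tau^2\le R^2\xi$, for every $m\le q$ we also have
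$$u^2=\kappa\tau^2+\kappa LR^2w_q^2\le2\tau^2m/n+6R^2w_m^2.$$
Taking the $m$ that attains $\Delta_q$ gives $u^2\le6U^2$. $\square$

Let $\mathcal F$ be generated by the first-copy observations and the design of $\mu$. The noise used in $\mu$ is independent of $\mathcal F$. Consequently
$$-\lambda\mu=g-b+\zeta,\qquad b=\xi A^{-1}g.$$
Given $\mathcal F$, the field $\zeta$ is centered Gaussian, with covariance operator $\tau^2A^{-1}VA^{-1}\preceq\tau^2A^{-1}$ and pointwise variance $v$. Cauchy–Schwarz gives
$$|b(x)|\le u,\qquad v(x)\le\tau^2\kappa\le u^2.\tag{6}$$
Likewise $-\lambda\mu_0=g-b_0+\zeta_0$, where $b_0$ is deterministic and the same bounds hold.

**Lemma 6.** *For every fixed $h\in\mathcal H$,*
$$\mathbb E\Big[\int\langle\phi_x,A^{-1}h\rangle^2p(x)\,dx\ \Big|\ p\Big]\le\frac4n\langle h,A_0^{-1}h\rangle.$$

*Proof.* Condition on $p$. Let $\phi_1,\dots,\phi_n$ be the features of the $n$ random design points, and let $\phi_{n+1}$ be an independent copy. Put $A_+=A+\phi_{n+1}\otimes\phi_{n+1}$. Then
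$$A^{-1}\phi_{n+1}=\big(1+\langle\phi_{n+1},A^{-1}\phi_{n+1}\rangle\big)A_+^{-1}\phi_{n+1},$$
and the scalar factor is at most $1+\kappa\le2$. By exchangeability, the expectation in the lemma is at most
$$\frac4{n+1}\,\mathbb E\sum_{j=1}^{n+1}\langle\phi_j,A_+^{-1}h\rangle^2\le\frac4{n+1}\,\mathbb E\langle h,A_+^{-1}h\rangle\le\frac4n\langle h,A_0^{-1}h\rangle.\qquad\square$$

Taking $h=\xi g$ and using (6), we obtain
$$\mathbb E\int b^2p\le4\beta^2,\qquad\beta:=\min\big\{u,\ R\sqrt{\xi/n}\big\}.\tag{7}$$

From here to the end of Appendix B.2, $\lesssim$ hides a factor $Ce^{Cu^2}$. Let $p^*=e^g/Z$ be the true Gibbs density. Put $r=p^*/p$ and $r'=(r-e^{2u})_+$.

**Lemma 7.** *We have $\mathbb E\int r^2p\lesssim1$, $\ \mathbb E\int(r-1)^2p\lesssim u^2$ and $\ \mathbb E\int r'^2p\lesssim\tau^2\kappa$.*

*Proof.* With $\eta=\zeta_0-b_0$, we have $r(x)=\int e^{\eta(y)-\eta(x)}p^*(y)\,dy$. Symmetrizing gives
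$$\int r^2p=\iint\cosh\big(\eta(y)-\eta(x)\big)\,p^*(x)p^*(y)\,dx\,dy.$$
Its expectation is at most $\cosh(2u)e^{2u^2}\le e^{4u^2}$. Since $\int rp=1$, the first two claims follow.

For the third claim, note that
$$r'(x)\le e^{2u}\int\big|e^{\zeta_0(y)-\zeta_0(x)}-1\big|\,p^*(y)\,dy,$$
and that $p\le p^*$ wherever $r'>0$. Apply Jensen's inequality, and then the bound $\mathbb E(e^X-1)^2\le e^{2s^2}-1$ for $X\sim\mathcal N(0,s^2)$, with $s^2\le4\tau^2\kappa$. $\square$

We can now transfer (7) to the true Gibbs density. Using $r\le e^{2u}+r'$, the bound $|b|\le u$, Cauchy–Schwarz and $\sqrt\kappa\,\beta\le u/\sqrt n$, we get
$$\mathbb E\int b^2p^*\lesssim\beta^2+u\tau\sqrt\kappa\,\beta\lesssim\beta^2+\frac{u\tau}{\sqrt n}.\tag{8}$$

### B.2 Decomposing the Relative Error (Proof of Theorem 3)

Define $W=e^{-b+\zeta-v/2}$ and $\rho=b-\zeta+v$, so that $F/Z=Wp^*$. Sums over $t$ run over the last $N$ queries. Put $G=N^{-1/2}\sum_tz_t$. Then
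$$\frac{\hat Z}Z-1-\frac\tau{\sqrt N}G=I_1+I_2+I_3+I_4,$$
where
$$I_1=\frac\tau N\sum_t(rW-1)(x_t)\,z_t,\qquad I_2=\frac1N\sum_t(rW\rho)(x_t)-\int W\rho\,p^*,$$
$$I_3=\int\big[W(1+\rho)-e^{-b}(1+b)\big]p^*,\qquad I_4=\int\big[e^{-b}(1+b)-1\big]p^*.$$

**The terms $I_1$ and $I_2$.** Gaussian integration and (6) give, pointwise,
$$\mathbb E[(W-1)^2\mid\mathcal F]=(e^{-b}-1)^2+e^{-2b}(e^v-1)\lesssim u^2,$$
$$\mathbb E[W^2\rho^2\mid\mathcal F]=e^{-2b+v}\big((b-v)^2+v\big)\lesssim b^2+v.$$
Given $\mathcal F$ and $\zeta$, both $I_1$ and $I_2$ are averages of independent centered variables. Write $rW-1=r(W-1)+(r-1)$ for the first, and use $r^2\le2e^{4u}+2r'^2$ for the second. Lemma 7, (6) and (7) then give
$$\mathbb EI_1^2\lesssim\frac{u^2\tau^2}N,\qquad\mathbb EI_2^2\lesssim\frac1N\,\mathbb E\int r^2(b^2+v)p\lesssim\frac{\beta^2+\tau^2\kappa}N.$$

**The term $I_4$.** Since $|e^{-b}(1+b)-1|\lesssim b^2$, the quantity $\mathbb E|I_4|$ is bounded by (8).

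**The term $I_3$.** Let $X=W(1+\rho)$. Gaussian integration gives $\mathbb E[X\mid\mathcal F]=e^{-b}(1+b)$, so $I_3$ is conditionally centered.

Fix $x$ and $y$. Abbreviate $b=b(x)$, $b'=b(y)$ and $s=s(x,y)=\operatorname{Cov}(\zeta(x),\zeta(y)\mid\mathcal F)$. Exponential tilting by $\zeta(x)+\zeta(y)$ shifts their means to $v(x)+s$ and $v(y)+s$, and leaves their covariance unchanged. Hence
$$\mathbb E[X(x)X(y)\mid\mathcal F]=e^{-b-b'}\Phi(s),\qquad\Phi(s)=e^s\big[(1+b-s)(1+b'-s)+s\big].$$
The conditional covariance of $X(x)$ and $X(y)$ is $e^{-b-b'}(\Phi(s)-\Phi(0))$. The key cancellation is $\Phi'(0)=bb'$. Since $|s|\le u^2$, Taylor's theorem bounds this covariance in absolute value by a quantity $\lesssim|bb's|+s^2\lesssim b^2b'^2+s^2$. Therefore
$$\mathbb E|I_3|\lesssim\mathbb E\int b^2p^*+\Big(\mathbb E\iint s(x,y)^2p^*(x)p^*(y)\Big)^{1/2}.\tag{9}$$

As integral operators on $L^2(p^*)$, we have $0\preceq s\preceq\tau^2a$, where $a(x,y)=\langle\phi_x,A^{-1}\phi_y\rangle$. The Hilbert–Schmidt norm is monotone on positive operators. Combining this with $r(x)r(y)\le\frac12(r(x)^2+r(y)^2)$ and symmetry gives
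$$\iint s(x,y)^2p^*(x)p^*(y)\le\tau^4\int r(y)^2p(y)\int a(x,y)^2p(x)\,dx\,dy.$$
The function $r$ is determined by $p$. Apply Lemma 6 with $h=\phi_y$, and then Lemma 7. The expectation of the right side is $\lesssim\tau^4\kappa/n\le u^2\tau^2/n$. By (8) and (9),
$$\mathbb E|I_3|\lesssim\beta^2+\frac{u\tau}{\sqrt n}.$$

**Combining the terms.** Since $N\ge n$, we have shown that
$$\mathbb E\Big|\frac{\hat Z}Z-1-\frac\tau{\sqrt N}G\Big|\lesssim\frac{u\tau}{\sqrt n}+\frac{\tau\sqrt\kappa+\beta}{\sqrt N}+\beta^2.$$
We have $R^2\xi/n=\tau^2/n+R^2w_q^2/q$ and $Rw_q\le U$. It follows that
$$\frac\beta{\sqrt N}\le\frac\tau{\sqrt{LN}}+\frac{Rw_q}q,\qquad\beta^2\le\frac{u\tau}{\sqrt n}+U\frac{Rw_q}q.$$
Finally, $n\ge T/(2L)$, $N\ge T/4$ and $N^{-1/2}-T^{-1/2}\le C/(L\sqrt T)$. Substituting these bounds and Lemma 5 proves (3). $\square$

### B.3 Exact Constants (Proofs of Corollaries 1 and 2)

**Corollary 1.** Since $w_m\to0$, we have $\Delta_T\to0$. The minimizing $m$ in $\Delta_T$ is therefore $o(T)$. For fixed $L$ and large $T$, this $m$ is also admissible in $\Delta_q$, so $\Delta_q\le2L\Delta_T$ and $U\to0$.

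Divide (3) by $\lambda\sigma/\sqrt T$. The right side then has limit superior at most $C/\sqrt L$, uniformly in $f$. Letting $L\to\infty$ slowly proves the normal limit. Since $\Delta_T\ge\min\{Bw_0,\sigma/\sqrt T\}$, we have $\lambda\sigma/\sqrt T\to0$, and Theorem 1 supplies the matching lower bound.

It remains to show that $\Delta_T=O(\sqrt{\gamma_T/T})$. Repeat the proof of Lemma 5 with $T$ points and $\xi=1$. Now $\sum_i\ell_i\le\sum_j\log(1+e_j)=2\gamma_T$, and $\ell_i\le1/2$ because $k(x,x)\le1$. As in (5), $\kappa\le4\gamma_T/T$. Let $E$ be the span of the eigenvectors with $e_j\ge1$. Then $\dim E\le\min\{T,4\gamma_T\}$ and $\operatorname{dist}(\phi_x,E)^2\le2\kappa$ for all $x$, which proves the claim. $\square$

**Corollary 2, parts 1 and 2.** For fixed $L$, take $m=\min\{q,\lfloor(q/\sigma^2)^{d/(2\nu+d)}\rfloor\}$, with $m=q$ if $\sigma=0$. This gives $\Delta_q=O(T^{-c^*})$. Also $w_q/q=O(T^{-\nu/d-1})$. Part 2 follows from (3) and Markov's inequality.

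In part 1 we have $U\to0$ and $w_q/q=o(\sigma/\sqrt T)$, so the argument for Corollary 1 applies. The hypotheses of Theorem 1 hold because $0<c^*<\frac12-a$. $\square$

### B.4 Analytic Kernels (Proof of Theorem 4)

**A localized reconstruction formula.** Parametrize $D$ by the torus $[0,2\pi)^d$ through $x(\vartheta)=((1+\cos\vartheta^{(j)})/2)_{j\le d}$. The probability measure $\varpi$ with density $\prod_j(|\sin\vartheta^{(j)}|/4)$ pushes forward to Lebesgue measure on $D$.

Let $m$ be a power of two. Let $\vartheta_1,\dots,\vartheta_J$ be the uniform grid on the torus with $J=(4m)^d$ points. Write $F_m(t)=\frac1m\big(\frac{\sin(mt/2)}{\sin(t/2)}\big)^2$ for the Fejér kernel. Define the de la Vallée Poussin reconstruction
$$\Psi(\vartheta)=\prod_{j=1}^d\frac{2F_{2m}(\vartheta^{(j)})-F_m(\vartheta^{(j)})}{4m},\qquad\tilde g(\vartheta)=\sum_{i=1}^Jg(x(\vartheta_i))\,\Psi(\vartheta-\vartheta_i).$$
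The kernel $2F_{2m}-F_m$ has degree below $2m$, and its Fourier coefficients equal one up to frequency $m$. Hence the formula is exact on $\mathcal P_m$. Each factor of $\Psi$ is at most $C(1+m|t|)^{-2}$ in absolute value for $|t|\le\pi$, so $\sum_i|\Psi(\vartheta-\vartheta_i)|\le C$.

By Lemma 1(a) and (4), we can thus choose $m$ with $M\le J\le CM$ and
$$\|\tilde g-g\circ x\|_\infty\le\frac{\|g\|_{\mathcal H}}{20Q}\quad\text{for all }g\in\mathcal H.\tag{10}$$
By duality, (10) also gives $Rw_J\le\epsilon$.

**Small $\epsilon$.** Run Algorithm 1 with $L=4$ and $T=16q$, where
$$q=\Big\lceil K\Big(J+\frac{\tau^2}{\epsilon^2}+\frac{\tau^2M}\Lambda\Big)\Big\rceil$$
and $K$ is a large constant. Then $U\le\epsilon+\tau\sqrt{J/q}\le1+C\sqrt{\Lambda/K}$. We also have $q\ge cKe^\Lambda$ and $\tau^2/q\le C\epsilon^2\Lambda e^{-\Lambda}/K$. For large $K$, Theorem 3 gives
$$\mathbb E\Big|\frac{\hat Z}Z-1\Big|\le Ce^{\Lambda/4}\Big(\frac\tau{\sqrt q}+\frac\epsilon q\Big)\le\frac{C\epsilon}{\sqrt K}\le\frac\epsilon4.$$
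Hence (1) holds with $\delta=1/4$.

This budget is $O(\mathcal T)$ if $\tau=0$. It is also $O(\mathcal T)$ if $J$ is bounded or $\epsilon\le J^{-1/50}$, because then $\Lambda=O(\log(1/\epsilon))$.

**Large $\epsilon$.** It remains to treat $\tau>0$, large $J$ and $\epsilon>J^{-1/50}$. Here $\Lambda=\Theta(\log J)$, so the target budget is
$$O\Big(J+\tau^2J\,\frac{\log(1/\epsilon)}{\log^2J}\Big).\tag{11}$$

*Step 1: Observations of arbitrary precision.* At a grid point $x$, use successive query values, divided by $\tau^2$, as the increments of a process over time intervals of length $\tau^{-2}$. Fill in each interval with an independent Brownian bridge. The result is a Brownian motion with drift $g(x)$.

Its next increment of length $b$, divided by $b$, is a fresh $\mathcal N(g(x),1/b)$ observation. Generating the process only as needed, requests of total precision $b_{\rm tot}$ over the whole grid cost at most $J+\tau^2b_{\rm tot}$ queries.

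*Step 2: Estimating the mass of one cell.* Divide the torus into the $J$ grid cells $E_i$, and put $\theta_i=\log\int_{E_i}e^{\tilde g}\,d\varpi$. By (10),
$$\Big|\log\sum_ie^{\theta_i}-\log Z\Big|\le\frac\epsilon{20}.$$
Let $\alpha_{ij}=\sup_{\vartheta\in E_i}|\Psi(\vartheta-\vartheta_j)|^{2/3}$. These numbers decay with exponent $4/3$ in each coordinate, so $S=\sum_j\alpha_{ij}\le C$.

Observe each grid point $j$ with precision $b\alpha_{ij}$, and substitute the results into the definition of $\theta_i$. The resulting estimate satisfies
$$|\hat\theta_i-\theta_i|\le b^{-1/2}\sum_j\alpha_{ij}|z_j|$$
for standard normals $z_j$. Jensen's inequality gives $\mathbb E\exp\big(b(\hat\theta_i-\theta_i)^2/(4S^2)\big)\le\sqrt2$. Thus accuracy $t$ with failure probability $\eta\le1/2$ costs precision at most $Ct^{-2}\log(1/\eta)$.

*Step 3: Elimination.* Start with all cells active. In round $r=0,1,\dots$, estimate each active $\theta_i$ afresh, to accuracy $0.1\log J$ and with failure probability $\eta_r=10^{-4}2^{-r}\epsilon$. Keep the half with the largest estimates. Stop once at most $J^{0.9}$ cells remain. The total precision is at most
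$$C\sum_r\frac{2^{-r}J\log(1/\eta_r)}{\log^2J}=O\Big(\frac{J\log(1/\epsilon)}{\log^2J}\Big).$$

Let $p_i=e^{\theta_i}/\sum_je^{\theta_j}$. Call a cell *heavy* if $p_i\ge J^{-1/2}$, and *light* if $p_i\le J^{-3/4}$. At most $J^{3/4}$ cells are not light, which is at most a quarter of the active cells in any round.

An accurately estimated light cell ranks below every accurately estimated heavy cell. So if a heavy cell is dropped, then either its own estimate failed or at least a quarter of the estimates failed. In round $r$ this has probability at most $\eta_r+4\eta_r$. Summing over the rounds, each heavy cell is dropped with probability at most $\epsilon/1000$.

*Step 4: Final estimate.* Let $\mathcal S$ be the set of survivors. Form $\mathcal S'$ by including each dropped cell independently with probability $J^{-0.1}$, and put
$$Y=\sum_{i\in\mathcal S}p_i+J^{0.1}\sum_{i\in\mathcal S'}p_i.$$
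Dropped heavy cells contribute at most $2\epsilon/1000$ to $\mathbb E|Y-1|$. Given $\mathcal S$, the other dropped cells contribute a centered term of variance at most $J^{0.1}J^{-1/2}$. Hence, for large $J$,
$$\mathbb E|Y-1|\le\frac\epsilon{500}+J^{-0.2}\le\frac\epsilon{400}.$$
With probability at least $0.95$, we therefore have both $|Y-1|\le\epsilon/10$ and $|\mathcal S'|\le40J^{0.9}$. If the size bound fails, stop and output $1$.

Otherwise, estimate each $\theta_i$ with $i\in\mathcal S\cup\mathcal S'$ to accuracy $\epsilon/20$, with failure probability $J^{-2}$. This costs precision $O(J^{0.94}\log J)$, which is $o(J/\log^2J)$. Output
$$\hat Z=\sum_{i\in\mathcal S}e^{\hat\theta_i}+J^{0.1}\sum_{i\in\mathcal S'}e^{\hat\theta_i}.$$
With probability at least $0.95-1/J\ge3/4$,
$$e^{-\epsilon/10}\Big(1-\frac\epsilon{10}\Big)\le\frac{\hat Z}Z\le e^{\epsilon/10}\Big(1+\frac\epsilon{10}\Big),$$
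which implies $|\hat Z/Z-1|\le\epsilon$. By Step 1, the number of queries is always bounded by (11). This proves Theorem 4. $\square$
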